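# A Short Projection Proof of Convergence for Sparse MLE Based Interference Mitigation and Data Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that a receiver observes sparse data through sparse interference and noise. Liu, Lau and Kong estimate both sparse vectors by an *alternating optimization* (AO) algorithm built on CoSaMP. Their main theorem states that it converges to the sparse maximum likelihood estimate (MLE), under a restricted isometry property (RIP) and a lower bound on the non-zero entries. We give a short, self-contained proof with the same constants. As in the original proof, each CoSaMP call ends with a least squares fit on its selected support, and the initial error obeys the upper RIP inequality. One bound on the *projected* noise keeps every support correct, and one projection identity gives convergence, with contraction factor 0.1 per call. We invoke neither a CoSaMP recovery theorem nor a block descent theorem.

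**Index Terms**—Compressive sensing, CoSaMP, Alternating projections

## I. INTRODUCTION

A wireless receiver often faces a few strong interferers, while its own data occupy only part of the signal space. Both signals are then sparse, each with its own sparsity level. Liu, Lau and Kong [1] maximize the likelihood subject to these *individual sparsity levels* (ISLs). Their algorithm, AO-SMLE, applies CoSaMP [2] to the data and to the interference in turn. Their main result [1, Theorem 3] gives conditions under which it reaches the global optimum of this non-convex problem.

In this paper, we prove that result using only orthogonal projections and the triangle inequality. We make explicit two conventions on which the proof in [1] relies: the CoSaMP output is the least squares (LS) fit on the selected support, and the initial error satisfies the upper RIP inequality. The theorem is false without the first, and the second holds for every feasible initial point.

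The proof in [1] combines the CoSaMP guarantee [2, Theorem 4.1], a singular value decomposition, and the block Gauss–Seidel convergence theorem of [3]. We know of no other proof. Sharper CoSaMP guarantees are available from longer analyses, such as [4]. A direct argument has to settle two issues.

- **Persistence of the Supports:** The error of one call is noise for the next. In [1], this noise is bounded for two calls, and later calls are said to be similar. However, the bound can fail at the third call (see Section V).
- **Convergence of the Iterates:** With the supports fixed, the alternating fits must still be shown to approach the joint fit.

One observation settles both. CoSaMP sees noise only through its projections onto a few columns of the current block, and those projections shrink an error from the other block by a factor of ten.

The ingredients have precedents. Giryes and Elad [5] measure the noise in CoSaMP by its correlation with a few columns. Our thresholding estimate follows [2] and the analyses of hard thresholding in [6], [7]. The angle bound in Lemma 1 is a case of Wielandt's inequality (see [8]), and appears in RIP form in Chang and Wu [9, Lemma 2.1]. That an angle governs the rate of alternating projections is classical [10]. The short uniqueness argument in Theorem 2 is that of [1]. Our contribution is to arrange these ideas so that a single induction closes with the constants of [1].

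*Notations:* We write $\|\cdot\|$ for the $l_2$-norm, $T_{\mathbf z}$ for the support of $\mathbf z$, and $\|\mathbf z\|_0=|T_{\mathbf z}|$. A vector is $r$-sparse if $\|\mathbf z\|_0\le r$. For an index set $U$, $\mathbf z(U)$ and $\mathbf A(U)$ are the corresponding subvector and column submatrix, and $\mathbf P_U$ is the orthogonal projector onto the range of $\mathbf A(U)$. The *LS fit of $\mathbf v$ on $U$* minimizes $\|\mathbf v-\mathbf A\mathbf z\|$ subject to $T_{\mathbf z}\subseteq U$. The RIP makes every such fit below unique. The operator $H_r$ keeps $r$ entries of largest magnitude (all entries, if there are fewer) and sets the rest to zero.

## II. SYSTEM MODEL

The received signal is

$$\mathbf y=\Phi\mathbf x+\mathbf n=\Phi_S\mathbf x_S+\Phi_I\mathbf x_I+\mathbf n\in\mathbb C^M, \tag{1}$$

with $\Phi=[\Phi_S\ \ \Phi_I]$ and $\mathbf x=[\mathbf x_S^T,\mathbf x_I^T]^T$. The data $\mathbf x_S\in\mathbb C^{N_S}$ have exactly $K_S$ non-zero entries, and the interference $\mathbf x_I\in\mathbb C^{N_I}$ has exactly $K_I$. The noise $\mathbf n$ is arbitrary. The receiver knows $\Phi$, $K_S$ and $K_I$, but neither support.

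## III. CONVENTIONAL CS RECOVERY: A PROJECTION VIEW

We begin with the compressive sensing (CS) model for a single block, $\mathbf v=\mathbf A\mathbf p+\mathbf e$ with $\|\mathbf p\|_0=s$.

**Definition 1** (RIP [11]). A matrix $\mathbf A$ has the $r$-RIP with constant $\delta$ if every $r$-sparse $\mathbf z$ satisfies

$$(1-\delta)\|\mathbf z\|^2\le\|\mathbf A\mathbf z\|^2\le(1+\delta)\|\mathbf z\|^2. \tag{2}$$

Equivalently, $\mathbf A(U)^H\mathbf A(U)-\mathbf I$ has spectral norm at most $\delta$ whenever $|U|\le r$.

Given $\mathbf v,\mathbf A,s$ and a precision $\eta$, CoSaMP starts at $\mathbf a=\mathbf 0$ and repeats

$$\mathbf u=\mathbf A^H(\mathbf v-\mathbf A\mathbf a),\qquad \Lambda=T_{\mathbf a}\cup T_{H_{2s}(\mathbf u)},\qquad \mathbf b=\text{LS fit of }\mathbf v\text{ on }\Lambda,\qquad \mathbf a\leftarrow H_s(\mathbf b).$$

Precision $\eta$ means that the number $k$ of iterations satisfies $2^{-k}\|\mathbf p\|\le\eta$, which is how $\eta$ enters the bound that [1] takes from [2]. As in the proofs of [1, Theorems 1 and 3], the output $\hat{\mathbf p}$ is the LS fit of $\mathbf v$ on the final support $T_{\mathbf a}$.

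**Theorem 1** (CoSaMP Acts as a Projection). *Let $\mathbf A$ have the $4s$-RIP with constant $0.1$, and let $\|\mathbf P_U\mathbf e\|\le\nu$ whenever $|U|\le4s$. If $\min_{j\in T_{\mathbf p}}|\mathbf p(j)|>\eta+13.5\nu$, then $\hat{\mathbf p}$ is the LS fit of $\mathbf v$ on $T_{\mathbf p}$. In particular,*

$$\mathbf A(\mathbf p-\hat{\mathbf p})=-\mathbf P_{T_{\mathbf p}}\mathbf e. \tag{3}$$

*Proof:* For any $\mathbf q$, the vector $H_r(\mathbf q)$ is at least as close to $\mathbf q$ as any $r$-sparse $\mathbf w$. This remains true on any index set $U$ containing the supports of $H_r(\mathbf q)$ and $\mathbf w$. The triangle inequality then gives

$$\|H_r(\mathbf q)-\mathbf w\|\le2\|(\mathbf q-\mathbf w)(U)\|. \tag{4}$$

Consider one iteration. The error $\mathbf h=\mathbf p-\mathbf a$ is $2s$-sparse, and $U=\Lambda\cup T_{\mathbf p}$ has at most $4s$ elements. We have

$$(\mathbf u-\mathbf h)(U)=\left(\mathbf A(U)^H\mathbf A(U)-\mathbf I\right)\mathbf h(U)+\mathbf A(U)^H\mathbf P_U\mathbf e.$$

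By (4) and the RIP, the vector $\mathbf c=\mathbf a+H_{2s}(\mathbf u)$ therefore satisfies

$$\|\mathbf c-\mathbf p\|=\|H_{2s}(\mathbf u)-\mathbf h\|\le0.2\|\mathbf h\|+2\sqrt{1.1}\,\nu.$$

Since $\mathbf A\mathbf b=\mathbf P_\Lambda\mathbf v$ and $T_{\mathbf c}\subseteq\Lambda$, we have $\mathbf A(\mathbf b-\mathbf p)=\mathbf P_\Lambda\mathbf e+(\mathbf I-\mathbf P_\Lambda)\mathbf A(\mathbf c-\mathbf p)$. Both $\mathbf b-\mathbf p$ and $\mathbf c-\mathbf p$ are supported in $U$, so

$$\sqrt{0.9}\,\|\mathbf b-\mathbf p\|\le\nu+\sqrt{1.1}\,\|\mathbf c-\mathbf p\|\le0.21\|\mathbf h\|+3.2\nu.$$

By (4), the next error is $\|H_s(\mathbf b)-\mathbf p\|\le2\|\mathbf b-\mathbf p\|\le0.5\|\mathbf h\|+6.75\nu$. After $k$ iterations,

$$\|\mathbf a-\mathbf p\|\le2^{-k}\|\mathbf p\|+13.5\nu<\min_{j\in T_{\mathbf p}}|\mathbf p(j)|.$$

Hence $\mathbf a$ vanishes nowhere on $T_{\mathbf p}$. As $\mathbf a$ is $s$-sparse, $T_{\mathbf a}=T_{\mathbf p}$. Thus $\mathbf A\hat{\mathbf p}=\mathbf P_{T_{\mathbf p}}\mathbf v$, which gives (3). ■

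## IV. JOINT INTERFERENCE MITIGATION AND DATA RECOVERY

### A. The Sparse MLE under ISLs

Writing $\mathbf z=[\mathbf z_S^T,\mathbf z_I^T]^T$, the problem posed in [1] is

$$\mathcal P_B:\quad\min_{\mathbf z}\|\Phi\mathbf z-\mathbf y\|,\quad\text{s.t. }\|\mathbf z_S\|_0=K_S,\ \|\mathbf z_I\|_0=K_I.$$

**Definition 2** (ISLs-RIP [1]). The matrix $\Phi$ has the $(N_{S,I},4K_{S,I})$-RIP with constant $\delta$ if (2) holds for $\mathbf A=\Phi$ whenever $\mathbf z_S$ is $4K_S$-sparse and $\mathbf z_I$ is $4K_I$-sparse.

Setting one block to zero shows that $\Phi_S$ and $\Phi_I$ then have the $4K_S$-RIP and the $4K_I$-RIP, respectively, with the same constant.

**Lemma 1** (Angle between the Blocks). *Let $\Phi$ have the $(N_{S,I},4K_{S,I})$-RIP with constant $0.1$. Let $V_S$ be spanned by at most $4K_S$ columns of $\Phi_S$, and $V_I$ by at most $4K_I$ columns of $\Phi_I$. If $\mathbf d$ lies in one of these spaces and $\mathbf P$ is the orthogonal projector onto the other, then $\|\mathbf P\mathbf d\|\le0.1\|\mathbf d\|$.*

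*Proof:* Take unit vectors $\Phi_S\mathbf z_S\in V_S$ and $\Phi_I\mathbf z_I\in V_I$, with coefficients supported on the chosen columns, whose inner product $\gamma$ is real. The RIP for their sum and their difference gives

$$\frac{2+2\gamma}{1.1}\le\|\mathbf z_S\|^2+\|\mathbf z_I\|^2\le\frac{2-2\gamma}{0.9},$$

so $\gamma\le0.1$. If $\mathbf P\mathbf d\ne\mathbf 0$, the unit vectors along $\mathbf d$ and $\mathbf P\mathbf d$ have $\gamma=\|\mathbf P\mathbf d\|/\|\mathbf d\|$. ■

From now on, $\mathbf x^*$ denotes the LS fit of $\mathbf y$ on $T_{\mathbf x}$ with respect to $\Phi$.

**Theorem 2** (Solution of $\mathcal P_B$). *Let $\Phi$ be as in Lemma 1, and let $\min_{j\in T_{\mathbf x}}|\mathbf x(j)|>\frac{2\sqrt{10}}3\|\mathbf n\|$. Then $\mathbf x^*$ is the unique optimal solution of $\mathcal P_B$, and $\|\mathbf x^*-\mathbf x\|\le\frac{2\sqrt{10}}3\|\mathbf n\|$.*

*Proof:* Suppose that $\mathbf z_S$ is $K_S$-sparse, $\mathbf z_I$ is $K_I$-sparse, and $\|\Phi\mathbf z-\mathbf y\|\le\|\mathbf n\|$. Then $\sqrt{0.9}\,\|\mathbf z-\mathbf x\|\le\|\Phi(\mathbf z-\mathbf x)\|\le2\|\mathbf n\|$. Hence $\|\mathbf z-\mathbf x\|\le\frac{2\sqrt{10}}3\|\mathbf n\|$, which forces $T_{\mathbf z}=T_{\mathbf x}$.

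This applies to $\mathbf x^*$, which fits $\mathbf y$ at least as well as $\mathbf x$. So $\mathbf x^*$ is feasible and obeys the bound. It also applies to any feasible $\mathbf z$ that fits at least as well as $\mathbf x^*$. Such a $\mathbf z$ is then an LS fit on $T_{\mathbf x}$, and equals $\mathbf x^*$. ■

### B. Convergence of the Alternating Optimization Algorithm

The theorem concerns the limit $i\to\infty$, so we recall the algorithm of [1] without its termination test.

*Algorithm AO-SMLE:*

**Initialization:** Take a proper $\mathbf x_I^{(0)}$ and set $i=1$.

**Step 1:** Obtain $\mathbf x_S^{(i)}$ from CoSaMP with input $\mathbf y-\Phi_I\mathbf x_I^{(i-1)},\Phi_S,K_S,\eta$.

**Step 2:** Obtain $\mathbf x_I^{(i)}$ from CoSaMP with input $\mathbf y-\Phi_S\mathbf x_S^{(i)},\Phi_I,K_I,\eta$.

**Step 3:** Record $\varepsilon^{(i)}=\|\mathbf y-\Phi_S\mathbf x_S^{(i)}-\Phi_I\mathbf x_I^{(i)}\|$, increase $i$ by one, and go to Step 1.

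The word *proper* is not defined in [1]. We take it to mean the inequality that the proof there uses,

$$\|\Phi_I(\mathbf x_I^{(0)}-\mathbf x_I)\|\le\sqrt{1.1}\,\|\mathbf x_I^{(0)}-\mathbf x_I\|. \tag{5}$$

Under condition 1 below, every $3K_I$-sparse initial point is proper.

**Theorem 3** (Optimality of AO-SMLE; [1, Theorem 3]). *Run AO-SMLE from a proper initial point, with CoSaMP as in Section III. Assume that*

1) *$\Phi$ has the $(N_{S,I},4K_{S,I})$-RIP with constant at most $0.1$;*
2) *$\min_{j\in T_{\mathbf x}}|\mathbf x(j)|>15\sqrt{1.1}\,\|\mathbf x_I^{(0)}-\mathbf x_I\|+\eta+15\|\mathbf n\|$.*

*Then $\varepsilon^{(i+1)}\le\varepsilon^{(i)}$ for all $i\ge1$, and the iterates converge to the unique optimal solution $\hat{\mathbf x}$ of $\mathcal P_B$, which satisfies*

$$\|\hat{\mathbf x}-\mathbf x\|\le\frac{2\sqrt{10}}3\|\mathbf n\|.$$

*Proof:* Number the CoSaMP calls $t=1,2,\dots$, and put

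$$\mathbf d_{2i-1}=\Phi_S(\mathbf x_S-\mathbf x_S^{(i)}),\qquad\mathbf d_{2i}=\Phi_I(\mathbf x_I-\mathbf x_I^{(i)}),\qquad\nu=\frac{\|\mathbf n\|+\|\mathbf d_0\|}{0.9}.$$

Call $t$ sees the model of Section III with noise $\mathbf n+\mathbf d_{t-1}$, where $(\mathbf A,\mathbf p,s)$ is $(\Phi_S,\mathbf x_S,K_S)$ for odd $t$ and $(\Phi_I,\mathbf x_I,K_I)$ for even $t$. Write $\mathbf P_t$ for its projector $\mathbf P_{T_{\mathbf p}}$. Since $13.5/0.9=15$, condition 2 and (5) give $\min_{j\in T_{\mathbf x}}|\mathbf x(j)|>\eta+13.5\nu$.

We claim that in every call,

$$\|\mathbf P_U(\mathbf n+\mathbf d_{t-1})\|\le\nu\quad\text{whenever }|U|\le4s. \tag{6}$$

For $t=1$, this follows from the definition of $\nu$. If it holds in call $t$, then Theorem 1 gives $\mathbf d_t=-\mathbf P_t(\mathbf n+\mathbf d_{t-1})$. So $\mathbf d_t$ lies in the range of $\mathbf P_t$, and $\|\mathbf d_t\|\le\nu$. The next call uses the other block, so Lemma 1 shows that its projectors satisfy

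$$\|\mathbf P_U(\mathbf n+\mathbf d_t)\|\le\|\mathbf n\|+0.1\|\mathbf d_t\|\le0.9\nu+0.1\nu=\nu.$$

This proves (6). By Theorem 1, every call returns the LS fit on the true support of its block. From the second iteration on, each call thus minimizes the residual over a subspace containing the vector it replaces. Hence $\varepsilon^{(i+1)}\le\varepsilon^{(i)}$.

For convergence, put

$$\mathbf r=\mathbf y-\Phi\mathbf x^*,\qquad\mathbf g_{2i-1}=\Phi_S(\mathbf x_S^*-\mathbf x_S^{(i)}),\qquad\mathbf g_{2i}=\Phi_I(\mathbf x_I^*-\mathbf x_I^{(i)}).$$

The residual after call $t$ is $\mathbf r+\mathbf g_{t-1}+\mathbf g_t$. An LS residual is orthogonal to the fitted columns, so $\mathbf P_t$ annihilates both this vector and $\mathbf r$. Since $\mathbf P_t\mathbf g_t=\mathbf g_t$, we obtain $\mathbf g_t=-\mathbf P_t\mathbf g_{t-1}$. Lemma 1 now yields

$$\|\mathbf g_t\|\le0.1\|\mathbf g_{t-1}\|,\qquad t\ge2. \tag{7}$$

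Thus $\mathbf g_t\to\mathbf 0$, and by the RIP the iterates converge to $\hat{\mathbf x}=\mathbf x^*$. Condition 2 implies the magnitude hypothesis of Theorem 2, which gives the remaining assertions. ■

*Remark 1.* The proof uses (5) and condition 2 only through $\min_{j\in T_{\mathbf x}}|\mathbf x(j)|>15\|\mathbf d_0\|+\eta+15\|\mathbf n\|$. It therefore covers any initial point, sparse or not, that meets this inequality. If $\mathbf x_I^{(0)}$ is $3K_I$-sparse, Lemma 1 also applies to $\mathbf d_0$. We may then take $\nu=(\|\mathbf n\|+0.1\|\mathbf d_0\|)/0.9$, which lowers the coefficient $15\sqrt{1.1}$ in condition 2 to $1.5\sqrt{1.1}$.

## V. NUMERICAL EXAMPLES

Two exact examples justify statements made in Section I. Neither is needed for the proof. In both, $K_S=K_I=1$, $\eta=1$, $\mathbf x_I^{(0)}=\mathbf x_I$, and the non-zero entries of $\mathbf x$ equal $100$, so condition 2 holds. We write $\mathbf e_j$ for the standard basis vectors.

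**Example 1 (The final LS fit is necessary).** Let $\Phi_S=[\mathbf e_1,\ \mathbf e_2+0.05\mathbf e_1]$, $\Phi_I=[\mathbf e_3,\ \mathbf e_4]$, $\mathbf x_S=\mathbf x_I=[100,0]^T$ and $\mathbf n=\mathbf e_2+0.05\mathbf e_1$. The spectral norm of $\Phi^H\Phi-\mathbf I$ is at most $0.0525$, so condition 1 holds. In Step 1, every CoSaMP iteration finds $\mathbf b=[100,1]^T$ and prunes it to $\mathbf x_S$. Step 2 returns $\mathbf x_I$. Without the final fit, the algorithm therefore stays at $\mathbf x$, whereas the optimum has $\mathbf x_S^*=[100.05,0]^T$.

**Example 2 (The unprojected noise can grow).** Let $\Phi_S=[\sqrt{0.99},\,0.1]^T$, $\Phi_I=\mathbf e_2$ and $\mathbf n=\mathbf e_1$ in $\mathbb C^2$. The eigenvalues of $\Phi^H\Phi$ are $1\pm0.1$, so condition 1 holds. The noise bound used in [1] is $\sqrt{1.1}\,\|\mathbf x_I^{(0)}-\mathbf x_I\|+\|\mathbf n\|=1$. By (3), $\mathbf d_1=-\sqrt{0.99}\,\Phi_S$ and $\mathbf d_2=0.1\sqrt{0.99}\,\mathbf e_2$. The third call thus sees noise of norm $\sqrt{1.0099}>1$, so that bound cannot serve as an induction hypothesis. The projected bound (6) takes its place.

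## VI. CONCLUSION

We have proved the convergence theorem of Liu, Lau and Kong from the RIP alone, with its original magnitude condition and constants, and under the two conventions of its original proof: a final LS fit and a proper initial point. The angle between the two blocks both preserves the supports and contracts the error. This covers every iteration, removes the need for external recovery and convergence theorems, and gives the explicit rate (7).
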